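# Borda Vote Elicitation under Impartial Culture: Tight Tradeoffs between Rounds, Information and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Boutilier proposed judging a vote elicitation protocol, given a distribution over preferences, by its number of rounds, the information it elicits, and the regret of its winner. They analyzed one-round top-$k$ protocols and left optimal protocols open. We determine the optimal tradeoff, over all query types, for Borda scoring under impartial culture. We assume $m\to\infty$ alternatives, $n\ge\ln^4m$ voters, a fixed failure probability $\delta$, and shared randomness. Finding the exact winner in one round takes $(1-\delta+o(1))\frac m2\log_2\ln m$ expected bits per voter. A second round divides this cost by $(1+o(1))\ln m$. We obtain the leading constant for every fixed number of rounds. The cost with unlimited interaction is $\Theta(m/\ln m)$, and reaching it takes $\ln^*m-O(1)$ rounds. Tolerating regret simply replaces $(1-\delta)m$ by a shortlist size $\mu$, provided $\mu\to\infty$. In contrast, *certifying* the winner by minimax regret costs $\Theta(m\log\min\{m,n\})$ bits per voter for any number of rounds.

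**Keywords:** social choice, preference elicitation, Borda rule, communication complexity, lower bounds.

## 1 Introduction

A group that must choose among many alternatives cannot expect its members to rank them all. It can ask for less by questioning voters repeatedly, or by settling for a winner that is only nearly optimal. Lu and Boutilier [12] formulated this choice as a three-way tradeoff between rounds, information and regret under a probabilistic model of preferences. They showed how to tune one-round top-$k$ protocols from samples. They also asked for optimal multi-round protocols and for a treatment of other queries, such as batches of pairwise comparisons.

The hardest distribution in their experiments is *impartial culture*, in which rankings are independent and uniform. There, top-$k$ ballots must have length $\Omega(m)$ to predict the Borda winner with high probability [6]. Yet the experiments also show true regret far below the max regret that the ballots certify. This leaves open how much better questions and more rounds could save, and whether the answer depends on the notion of regret.

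In this paper we answer both questions asymptotically, for Borda scoring under impartial culture with $n\ge\ln^4m$ and a fixed failure probability. For the exact winner, the optimal number of bits per voter is of order

- $m\ln\ln m$ with one round;
- $m\ln^{(r)}m/\ln m$ with any fixed number $r\ge2$ of rounds, where $\ln^{(r)}$ is the $r$-fold logarithm;
- $m/\ln m$ with unlimited rounds.

Theorem 1 gives the leading constant for every fixed $r$. It covers every regret tolerance short of the trivial range in which a constant-size shortlist suffices. The lower bounds hold for arbitrary randomized queries. For $r\ge2$, batches of pairwise comparisons match them up to a constant factor, so two rounds find the winner with $o(m)$ comparisons per voter on average. Theorem 2 shows that certification behaves differently: extra rounds save at most a constant factor.

## 2 Background

We review the voting model, earlier work, and the probabilistic facts we need.

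### 2.1 Borda Scoring and Regret

There are $n$ voters and a set $A$ of $m$ alternatives. Voter $\ell$ places $a$ in position $v_\ell(a)$. The Borda score of $a$ in profile $\mathbf v$ is $s(a,\mathbf v)=\sum_\ell(m-v_\ell(a))$, and its *regret* is $\max_{a'}s(a',\mathbf v)-s(a,\mathbf v)$. Its *max regret* is its largest regret over all profiles consistent with the answers received. A *minimax winner* minimizes max regret [11].

We normalize scores by setting
$$\xi_{\ell a}=\sqrt{12}\Big(\frac{m-v_\ell(a)}{m-1}-\frac12\Big),\qquad Z_a=\frac1{\sqrt n}\sum_\ell\xi_{\ell a},\qquad \sigma=(m-1)\sqrt{n/12}.$$
Then $|\xi_{\ell a}|\le\sqrt3$ and $s(a,\mathbf v)=n(m-1)/2+\sigma Z_a$.

### 2.2 Vote Elicitation

Conitzer and Sandholm [5] show that finding the Borda winner takes $\Theta(m\log m)$ bits per voter in the worst case. Service and Adams [16] study worst-case approximation. Kalech et al. [9] and Lu and Boutilier [11] give multi-round heuristics, and Shah and Yu [17] bound the competitive ratio of sequential next-best queries. The closest work in voting is that of Oren, Filmus and Boutilier [13] and Filmus and Oren [6]. They bound the ballot length needed under impartial culture, but only for one round of top-$k$ queries.

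We also draw on ideas from outside voting. Our elimination schedule follows that of Agarwal et al. [2] for finding the most biased coin in few rounds. Iterated logarithms likewise govern the round complexity of sparse set disjointness [15]. Shamir [18] and Braverman et al. [4] bound the communication needed to locate or estimate a *planted* bias in distributed data, and their bounds suggest our $m/\ln m$ floor. Acharya et al. [1] separate noninteractive from interactive protocols for such problems.

Under impartial culture nothing is planted: the winner is produced by the same fluctuations that hide it. The usual exponential change of measure to a planted model loses a factor $\sqrt{\ln m}$, which exceeds the entire gap between two rounds and unlimited rounds. Our lower bound has to avoid this loss.

### 2.3 Borda Scores under Impartial Culture

Throughout, $m\to\infty$ and $n\ge\ln^4m$. We generate the profile from independent utilities $X_{\ell a}$, uniform on $[-\sqrt3,\sqrt3]$, with each voter ranking by decreasing utility. Let $S_a=\sum_\ell X_{\ell a}$ and $G_a=S_a/\sqrt n$. The $G_a$ are independent.

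Given the utilities of $a$, its Borda score is a sum of $n(m-1)$ independent indicators, and $Z_a$ has mean $G_a$. Hoeffding's inequality gives $P(|Z_a-G_a|>t)\le2e^{-(m-1)t^2/6}$. Hence, with probability $1-o(1)$,
$$\max_a|Z_a-G_a|\le m^{-1/3}.\tag{1}$$

Let $\Psi$ be the standard normal upper tail, and define $z_k$ by $\Psi(z_k)=1/k$. Cramér's theorem [14, Ch. VIII] gives $P(G_a\ge u)/\Psi(u)=1+O((1+u^3)/\sqrt n)$ for $0\le u\le n^{1/6}$. Together with the central limit theorem for $u<0$, this yields
$$P(G_a\ge u)=(1+o(1))\Psi(u)\quad\text{uniformly for }u\le2\sqrt{\ln m}.\tag{2}$$
We also use the standard estimates
$$\Psi(u)\sim\frac{e^{-u^2/2}}{u\sqrt{2\pi}},\qquad\Psi(u+t/u)\sim e^{-t}\Psi(u),\qquad\Psi(u-t/u)\le e^{2t}\Psi(u).\tag{3}$$
The first two hold as $u\to\infty$ with $t$ bounded. The third holds for all $u\ge1$ and $t\ge0$.

**Lemma 1.** *Fix a set of $k\to\infty$ alternatives and let $w=\ln\ln k$. With probability $1-o(1)$, the largest $Z_a$ in the set is at least $z_k-w/z_k$ and exceeds the second largest by at least $1/(wz_k)$.*

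*Proof.* For fixed $t$, the number of members with $G_a\ge z_k+t/z_k$ is binomial with mean $e^{-t}+o(1)$. So the two largest $G_a$ are $z_k+O(1/z_k)$ in probability. Given the second largest value $u$, the largest is distributed as $G_a$ conditioned to exceed $u$. By (2) and (3), it exceeds $u+2/(wz_k)$ with probability $1-o(1)$. Now apply (1). ■

## 3 The Three-way Tradeoff for Arbitrary Queries

We use the protocols of [12], with no restriction on the query class. A *query* is any map from rankings to a prefix-free set of binary strings. The empty query is allowed. In each of $r$ rounds, every voter answers a query chosen using the answers of earlier rounds and a shared random seed. The protocol then outputs an alternative $\hat a$. Besides $r$, we measure:

- (a) *Quality.* An alternative is *acceptable* if its regret is at most $\varepsilon\ge0$. A protocol is *$(\varepsilon,\delta)$-correct* if $\hat a$ is acceptable with probability at least $1-\delta$.
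- (b) *Cost.* This is the expected total length of the answers, divided by $n$. Queries themselves are free. We express lengths in nats, one bit being $\ln2$ nats.

Let $C_r$ be the infimum cost of an $(\varepsilon,\delta)$-correct $r$-round protocol. We fix $\delta\in(0,1)$, and allow $n$, $\varepsilon$ and $r$ to depend on $m$.

The tolerance $\varepsilon$ enters through one number. Let $f(k)$ be the probability that $k$ fixed alternatives are all unacceptable. Interpolate $f$ linearly, and set $f=0$ beyond $m$. The *shortlist size* $\mu$ is defined by $f(\mu)=\delta$. In Sections 3–5 we assume
$$\zeta:=z_m-\varepsilon/\sigma\to\infty.$$
If instead $\zeta$ is bounded above, (1) and (2) give $\mu=O(1)$.

**Lemma 2.** *The function $f$ is convex, and $\mu=\Theta(1/\Psi(\zeta))$. For each fixed $\gamma\in(0,1)$ there is a constant $K$ such that, for large $m$:*

- *(a) $f(K\mu)\le\gamma$;*
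- *(b) with probability at least $1-\gamma$, every acceptable $a$ has $G_a\ge\zeta-K/\zeta$.*

*Moreover, for some $c>0$ depending only on $\delta$, and large $m$:*

- *(c) $f(x\mu)\ge\delta+c(1-x)$ for $0\le x\le1$, and $f(x\mu)\le\delta-c(x-1)$ for $1\le x\le3$.*

*Proof.* The difference $f(k)-f(k+1)$ is the probability that one fixed alternative is acceptable and $k$ others are not. It is nonincreasing in $k$, so $f$ is convex.

By (2) and (3), there is a constant $t$ such that, with probability at least $1-\gamma/2$, both (1) and $|\max_aG_a-z_m|\le t/z_m$ hold. On this event, $a$ is acceptable if $G_a\ge\zeta+(t+1)/\zeta$, and only if $G_a\ge\zeta-(t+1)/\zeta$. This proves (b). Both thresholds are exceeded with probability $\Theta(\Psi(\zeta))$, so independence gives
$$1-\gamma/2-O(k\Psi(\zeta))\le f(k)\le\gamma/2+e^{-\Omega(k\Psi(\zeta))}.$$
Taking $\gamma<\min\{\delta,1-\delta\}$ shows that $\mu=\Theta(1/\Psi(\zeta))$, and (a) follows.

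For (c), choose $K\ge3$ with $f(K\mu)\le\delta/2$. The chord of $f$ over $[\mu,K\mu]$ has slope at most $-\delta/(2K\mu)$. Convexity gives the claim with $c=\delta/(2K)$. ■

Put $\Lambda_0=\mu$ and $\Lambda_t=\max\{1,\ln\Lambda_{t-1}\}$. Define
$$\kappa_1=\tfrac12\ln\ln\mu,\qquad\kappa_r=\frac{\Lambda_r}{2\ln\mu}\quad(r\ge2).$$

**Theorem 1.** *Consider Borda scoring under impartial culture, with $\delta\in(0,1)$ fixed, $m\to\infty$, $n\ge\ln^4m$ and $\zeta\to\infty$.*

- *(a) If $\Lambda_r\to\infty$, and in particular if $r$ is fixed, then $C_r=(1+o(1))\,\mu\kappa_r$.*
- *(b) For all $r\ge2$, $C_r=\Theta(\mu\Lambda_r/\ln\mu)$, with constants depending only on $\delta$. Batches of pairwise comparisons attain this order.*

Three consequences are worth noting. First, for $\varepsilon=0$ the winner is unique with probability $1-o(1)$ by Lemma 1, so $\mu=(1-\delta+o(1))m$. This gives the figures in the abstract. Second, approximation saves a polynomial factor. The winner's lead over the average score is about $\sigma\sqrt{2\ln m}$, and conceding a fixed fraction $\alpha<1$ of it gives $\mu=m^{(1-\alpha)^2+o(1)}$. Third, $r$ rounds are within a constant factor of unlimited interaction exactly when $r\ge\ln^*\mu-O(1)$, where $\ln^*\mu=\min\{t:\Lambda_t=1\}$.

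Sections 4 and 5 prove the upper and lower bounds. Both use the following consequence of $e^x\ge2x$: for fixed $\eta>0$ and $\Lambda_j>1$,
$$\sum_{i\le j}\Lambda_i^{-\eta}=O(\Lambda_j^{-\eta}).\tag{4}$$

## 4 Probably Approximately Correct Multi-round Protocols

Our protocol screens a shortlist with very noisy signals and then examines the survivors closely. To transmit noisy signals cheaply, we use the rejection sampling lemma of Harsha et al. [7] (see also [10]). It states that if a sender and receiver share an infinite list of independent samples from a distribution $\nu_0$ on a finite set, a sender who knows $\nu$ can convey a sample from $\nu$ by a prefix-free message of expected length at most $D+2\ln(D+1)+O(1)$. Here $D=\mathrm{KL}(\nu\|\nu_0)$. We take $\nu_0$ to be uniform on sign vectors, and include all randomness in the seed.

Fix $\gamma\in(0,2]$ and suppose $\Lambda_r>1$. The protocol has three steps.

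- (a) *Shortlist.* Retain $k=\min\{m,\lceil(1+\gamma)\mu\rceil\}$ fixed alternatives.
- (b) *Screening, in rounds $t=1,\dots,r-1$.* Let $x_t=(1+\gamma)\Lambda_{r+1-t}$ and $\beta_t=(1+\gamma)\sqrt{x_t/\ln\mu}$. Voter $\ell$ conveys a vector of independent signs, one for each retained $a$, with means $\beta_t\xi_{\ell a}$. Keep $a$ if the sum of its signs, divided by $\sqrt n$, is at least $\sqrt{2x_t}$.
- (c) *Selection, in round $r$.* Let $w=\ln\ln k$ and $q=\lceil w^2z_k\rceil$. Divide $[-\sqrt3,\sqrt3]$ into $q$ equal intervals. For each retained $a$, voter $\ell$ rounds $\xi_{\ell a}$ to an endpoint of its interval, independently and without bias. Output the alternative with the largest total, or any alternative if none remains.

**Proposition 1.** *The protocol fails with probability at most $\delta-c\gamma+O(1/\Lambda_r)+o(1)$. Its cost is at most $((1+\gamma)^4+o(1))\mu\kappa_r+O(\mu/\ln\mu)$. The implied constants depend only on $\gamma$.*

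*Proof.* Let $a^*$ be the best shortlisted alternative. By Lemma 2(c), it is unacceptable with probability at most $\delta-c\gamma$. We bound the other errors on the event, of probability $1-o(1)$, that (1) and the conclusion of Lemma 1 hold.

Given the profile, the screening statistic of $a^*$ has variance at most 1 and mean $\beta_tZ_{a^*}\ge(1+\gamma/2)\sqrt{2x_t}$. By Chebyshev's inequality and (4), $a^*$ is discarded with probability at most $\sum_t2/(\gamma^2x_t)=O(1/\Lambda_r)$.

For selection, imagine that all $k$ alternatives are rounded. If $Z_{a^*}-Z_a\ge g$, Hoeffding's inequality shows that $a$ ties or overtakes $a^*$ with probability at most $e^{-g^2q^2/12}$. Put $a\ne a^*$ in class $i$ if $i\ge1$ is the least integer with $Z_a\ge z_k-(i+1)w/z_k$. A member of class $i$ trails $a^*$ by at least $i/(wz_k)$, and has $G_a\ge z_k-(i+2)w/z_k$. By (2) and (3), the expected number of shortlisted alternatives satisfying the latter inequality is at most $2e^{2(i+2)w}$. The selection error is therefore at most
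$$\sum_{i\ge1}2e^{2(i+2)w-i^2w^2/12}=o(1).$$

Now consider cost. For $r=1$ it is $k\ln(q+1)+O(1)=(1+o(1))k\kappa_1$. Let $r\ge2$. A sign with mean $x$ has divergence $x^2/2+O(x^4)$ from a fair sign. Since $E\xi_{\ell a}^2=(m+1)/(m-1)$ and $\beta_1\to0$, the expected divergence per voter in round 1 is
$$(1+o(1))k\beta_1^2/2\le((1+\gamma)^4+o(1))\mu\kappa_r.$$

If the test of round $t$ were applied to a fixed alternative regardless of earlier rounds, its $n$ signs would be unconditionally independent and fair. So the expected number of survivors of round $t$ is at most $ke^{-x_t}=k\Lambda_{r-t}^{-1-\gamma}$. A screening round $t+1$ contributes divergence $O(\Lambda_{r-t}/\ln\mu)$ per survivor. By (4), these contributions total $O(\mu/\ln\mu)$.

Selection costs $O(\ln\ln\mu)$ for each of at most $k(\ln\mu)^{-1-\gamma}$ expected survivors, which is $o(\mu/\ln\mu)$ in all. The coding overhead is $O(r\ln\mu)=O(\ln^2\mu)$. ■

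Letting $\gamma\to0$ slowly gives the upper bound of Theorem 1(a).

For Theorem 1(b), take $\gamma=2$. As in dueling bandits [8], comparing $a$ with a uniformly random other alternative yields a sign with mean $\xi_{\ell a}/\sqrt3$. We modify the protocol as follows.

- In step (b), ask $N_t=\lceil3\beta_t^2n\rceil$ distinct random voters for one such comparison, and divide the sum by $\sqrt{N_t}$. Given the profile, the statistic of $a^*$ has mean at least $\beta_tZ_{a^*}$. Its variance is at most 1, because sampling without replacement gives nonpositive covariances. Unconditionally, the signs of a fixed alternative are independent and fair. The cost per survivor is $O(N_t/n)=O(\beta_t^2)$.
- In step (c), ask each voter for $q^2$ independent comparisons per survivor, and estimate $\xi_{\ell a}$ by $\sqrt3$ times their average. The same Hoeffding bound holds. The cost is $O(kq^2/\ln^3\mu)=o(\mu/\ln\mu)$.

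The error bound is unchanged, and the cost is $O(\mu\Lambda_r/\ln\mu)$. The protocol is thus $(\varepsilon,\delta)$-correct for large $m$ whenever $\Lambda_r$ is at least a suitable constant $\Lambda^*>1$. If $\Lambda_r<\Lambda^*$, use the largest $r'<r$ with $\Lambda_{r'}\ge\Lambda^*$. Then $\Lambda_{r'}<e^{\Lambda^*}$, and the cost is $O(\mu/\ln\mu)$.

## 5 Lower Bounds for Arbitrary Queries

We show that a protocol can succeed only on alternatives about which it learned enough in the first round. The information it can afford in later rounds grows too slowly to rescue any other alternative.

Fix $\gamma\in(0,1)$ and take $K$ from Lemma 2. Set $z=\zeta-K/\zeta$ and $\theta=z/\sqrt n$, and call $a$ *high* if $G_a\ge z$. With probability at least $1-\gamma$, every acceptable alternative is high. By Lemma 2, (3) and $n\ge\ln^4m$,
$$e^{-z^2/2}=\Theta(z/\mu),\qquad z^2=(2+o(1))\ln\mu,\qquad n\theta^3=o(1).\tag{5}$$
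Below, $C$ denotes a constant that depends only on $\gamma$ and $\delta$ and may change between lines. All estimates are uniform over protocols.

### 5.1 Information about One Alternative

Fix a deterministic protocol of cost $B$, and let $H_t$ be its history after round $t$. The utility arrays consistent with a history form a product set over voters. So, given $H_{t-1}$, the voters' utility vectors are independent, as are their answers in round $t$. The conditional law $\nu^t_{\ell a}$ of $X_{\ell a}$ given $H_t$ depends on round $t$ only through the answer of voter $\ell$. Define
$$I^t_{\ell a}=E\big[\mathrm{KL}(\nu^t_{\ell a}\|\nu^{t-1}_{\ell a})\mid H_{t-1}\big],\qquad U^t_a=128\theta^2\sum_\ell I^t_{\ell a},\qquad Q^t_a=\sum_{j\le t}U^j_a.$$
Thus $Q^t_a$ measures the information requested about $a$ up to round $t$. It is already determined by $H_{t-1}$. For the first round we also use the explained variances
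$$\rho_{\ell a}=E\big[E[X_{\ell a}\mid H_1]^2\big],\qquad\rho_a=\frac1n\sum_\ell\rho_{\ell a}.$$

**Lemma 3.** *Let $W=128z^2B$. Then*
$$\sum_aEQ^r_a\le W\qquad\text{and}\qquad\sum_a\max\Big\{\frac{\rho_a}2,\ \frac12\ln\frac1{1-\rho_a}-1\Big\}\le B.$$

*Proof.* By the chain rule, $\sum_tEI^t_{\ell a}$ is the mutual information between $X_{\ell a}$ and $H_r$. The utilities are independent, so these quantities sum to at most the entropy of $H_r$. The concatenated answers form a prefix-free code for $H_r$, so this entropy is at most $nB$. This proves the first bound, and shows that $\sum_{\ell,a}I^1_{\ell a}\le nB$.

Let $M(\lambda)=Ee^{\lambda X_{\ell a}}=\sinh(\sqrt3\lambda)/(\sqrt3\lambda)$. For real $\lambda$ we have $M(\lambda)\le e^{\lambda^2/2}$. By the variational formula for divergence, a law with mean $x$ has divergence at least $x^2/2$ from the uniform law. Hence $I^1_{\ell a}\ge\rho_{\ell a}/2$.

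Since Gaussians maximize differential entropy for a given variance, we also have $I^1_{\ell a}\ge\frac12\ln12-\frac12\ln(2\pi e(1-\rho_{\ell a}))$. Average these two bounds over $\ell$, using convexity for the second, and sum over $a$. ■

### 5.2 From Information to the Chance of Being High

Fix $a$ and a complex number $\lambda$ with $|\lambda|\le2\theta$. On $[-\sqrt3,\sqrt3]$, let
$$h(x)=e^{\lambda x}/M(\lambda)=1+\lambda x+O(\theta^2).$$
For large $m$, $|h-1|\le4\theta\le1/2$. Put $g^t_\ell=E[h(X_{\ell a})\mid H_t]$. By conditional independence,
$$L^t(\lambda):=\prod_\ell g^t_\ell=M(\lambda)^{-n}E[e^{\lambda S_a}\mid H_t].$$
This is a martingale with $L^0=1$.

For real $\lambda$, $L^t$ is the likelihood ratio of a model in which $a$ has a planted advantage. Using $\lambda=\theta$ alone would lose a factor $z$. Complex values recover it, much as Fourier methods sharpen the Chernoff bound [3].

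**Lemma 4.** *Let $\tau\le r$ be a stopping time and $\mathcal E$ an event determined by $H_\tau$. Then*
$$P(\mathcal E,\ a\text{ high})\le\frac C\mu\int_{-1}^1ze^{-z^2\omega^2/2}\,\Big|E\big[\mathbf 1_{\mathcal E}L^\tau((1+i\omega)\theta)\big]\Big|\,d\omega.$$

*Proof.* The Fejér kernel
$$J(u)=\int_{-1}^1(1-|\omega|)e^{i\omega u}\,d\omega=\frac{4\sin^2(u/2)}{u^2}$$
is nonnegative. For $u\ge0$ it satisfies $J(u)+J(u+\pi)\ge4/(u+\pi)^2\ge4e^{-u}/\pi^2$. Therefore, for all real $u$,
$$\mathbf 1[u\ge0]\le\frac{\pi^2}4\int_{-1}^1(1-|\omega|)(1+e^{i\pi\omega})e^{(1+i\omega)u}\,d\omega.$$
Substitute $u=\theta S_a-z^2$, multiply by $\mathbf 1_{\mathcal E}$, and take expectations. With $\lambda=(1+i\omega)\theta$,
$$\big|E[\mathbf 1_{\mathcal E}e^{(1+i\omega)u}]\big|=e^{-z^2}|M(\lambda)|^n\,\big|E[\mathbf 1_{\mathcal E}L^\tau(\lambda)]\big|.$$
Since $\ln M(\lambda)=\lambda^2/2+O(\theta^3)$, we have $|M(\lambda)|^n=e^{z^2(1-\omega^2)/2+o(1)}$. Now use (5). ■

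**Lemma 5.** *For each $a$ in some set, let $\tau_a\le r$ be a stopping time, and let $\mathcal E_a$ be an event determined by $H_{\tau_a}$ on which $Q_a^{\tau_a}\le y$. If $\sum_aP(\mathcal E_a)\le T$, then*
$$\sum_aP(\mathcal E_a,\ a\text{ high})\le\frac C\mu\big(T+e^y\sqrt{TW}\big).$$

*Proof.* Fix $a$ and $\lambda$, and drop them from the notation. Pinsker's inequality gives
$$E\big[|g^t_\ell-g^{t-1}_\ell|^2\mid H_{t-1}\big]\le32\theta^2I^t_\ell.$$
The $g^t_\ell$ are independent given $H_{t-1}$, and $|g^{t-1}_\ell|\ge1/2$. Hence $E[|L^t|^2\mid H_{t-1}]\le|L^{t-1}|^2e^{U^t}$. Writing $L=L^{t-1}$ and $U=U^t$, we obtain
$$E\big[|L^t-1|^2\mid H_{t-1}\big]\le|L-1|^2+|L|^2(e^U-1)\le e^{2U}\big(|L-1|^2+2U\big).$$
The last step uses $|L|^2\le2|L-1|^2+2$, together with $2e^U-1\le e^{2U}$ and $e^U-1\le Ue^{2U}$.

It follows that $|L^t-1|^2e^{-2Q^t}-2Q^t$ is a supermartingale starting at zero. Optional stopping gives $E[|L^\tau-1|^2e^{-2Q^\tau}]\le2EQ^r$. By Cauchy–Schwarz,
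$$\big|E[\mathbf 1_{\mathcal E}L^\tau]\big|\le P(\mathcal E)+e^y\sqrt{2P(\mathcal E)\,EQ^r}.$$
Insert this in Lemma 4. Then sum over $a$, using Cauchy–Schwarz and Lemma 3. ■

The leading constants require a finer estimate for the first round.

**Lemma 6.** *Fix $p\in(1,2]$. Uniformly for $\lambda=\alpha+i\beta$ with $|\lambda|\le2\theta$,*
$$\big(E|L^1(\lambda)|^p\big)^{1/p}\le(1+o(1))\exp\Big(\tfrac12\big((p-1)\alpha^2+\beta^2\big)n\rho_a\Big).$$

*Proof.* Write $g^1_\ell=1+\Delta$. Then $E\Delta=0$ and $\Delta=\lambda E[X_{\ell a}\mid H_1]+O(\theta^2)$. Taylor expansion gives
$$|1+\Delta|^p=1+p\operatorname{Re}\Delta+\tfrac p2\big((p-1)(\operatorname{Re}\Delta)^2+(\operatorname{Im}\Delta)^2\big)+O(\theta^3).$$
So $E|g^1_\ell|^p\le\exp\big(\frac p2((p-1)\alpha^2+\beta^2)\rho_{\ell a}+O(\theta^3)\big)$. Multiply over the independent voters and use $n\theta^3=o(1)$. ■

### 5.3 The Cost of Few Rounds

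**Proposition 2.** *If $\Lambda_r\to\infty$, every deterministic $r$-round protocol of cost $B$ fails with probability at least*
$$f\Big(\frac B{(1-\gamma)\kappa_r}\Big)-\gamma-o(1).$$

*Proof.* By Lemma 2(a), we may assume $B\le K\mu\kappa_r$. Define
$$F=\begin{cases}\{a:1-\rho_a\le z^{\gamma-2}\}&\text{if }r=1,\\ \{a:\rho_a\ge(1-\gamma)\Lambda_r/\ln\mu\}&\text{if }r\ge2.\end{cases}$$
This set does not depend on the profile. In both cases, Lemma 3 and (5) give $|F|\le B/((1-\gamma)\kappa_r)$ for large $m$.

If the protocol succeeds, then $F$ contains an acceptable alternative, or some acceptable alternative is not high, or $\hat a$ is high and outside $F$. The first event has probability $1-f(|F|)$, and the second has probability at most $\gamma$. It remains to show that
$$P(\hat a\notin F,\ \hat a\text{ high})=o(1).\tag{6}$$
Call $a$ *heavy* if the nonrandom quantity $Q^1_a$ exceeds 1, and *light* otherwise. At most $W$ alternatives are heavy.

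*One round.* Here $W=O(\mu z^2\ln z)$. Apply Lemma 5 to the events $\{\hat a=a\}$ for light $a$, with $\tau_a=T=y=1$. Their contribution to (6) is at most $C(1+\sqrt W)/\mu=o(1)$.

For heavy $a\notin F$, let $\pi_a=P(a\text{ high}\mid H_1)$. Markov's inequality gives
$$\pi_a\le e^{-z^2/2}M(\theta/2)^nL^1(\theta/2)\le e^{-3z^2/8}L^1(\theta/2).$$
By Lemma 6 with $p=2$,
$$E\pi_a^2\le2e^{-z^2/2-z^2(1-\rho_a)/4}\le C(z/\mu)e^{-z^\gamma/4}.$$
Taking the maximum and the sum over heavy $a\notin F$, their contribution to (6) is at most
$$E\max_a\pi_a\le\Big(\sum_aE\pi_a^2\Big)^{1/2}\le\big(Cz^3\ln z\cdot e^{-z^\gamma/4}\big)^{1/2}=o(1).$$

*Two or more rounds.* Write $\Lambda=\Lambda_{r-1}$. Then $\Lambda\to\infty$ and $W=O(\mu\ln\Lambda)$. For $2\le t\le r$, set $y_t=\Lambda_{r+1-t}/4$. If $\hat a=a$, one of the following events occurs:
$$\begin{aligned}\mathcal E_a^2&=\{Q_a^2>y_2\},\\ \mathcal E_a^t&=\{Q_a^{t-1}\le y_{t-1},\ Q_a^t>y_t\}\quad(3\le t\le r),\\ \mathcal E_a^{\rm out}&=\{\hat a=a,\ Q_a^r\le y_r\}.\end{aligned}$$
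For $2\le t\le r$, the event $\mathcal E^t_a$ is determined by $H_{t-1}$, and Markov's inequality gives $\sum_aP(\mathcal E^t_a)\le W/y_t$. We bound the contribution of each kind of event to (6).

For $\mathcal E^{\rm out}_a$, apply Lemma 5 at time $r$, with $T=1$ and $e^{y_r}=\mu^{1/4}$. The contribution is at most $C(1+\mu^{1/4}\sqrt W)/\mu=o(1)$.

For $\mathcal E^t_a$ with $t\ge3$, apply Lemma 5 at time $t-1$, with $T=W/y_t$ and $e^{y_{t-1}}=\Lambda_{r+1-t}^{1/4}$. The contribution is at most $C(W/\mu)\Lambda_{r+1-t}^{-1/4}$. By (4), the sum over $t$ is $O(\Lambda^{-1/4}\ln\Lambda)=o(1)$.

For $\mathcal E^2_a$ with $a$ light, apply Lemma 5 at time 1, with $T=4W/\Lambda$ and $y=1$. The contribution is $O(\Lambda^{-1/2}\ln\Lambda)=o(1)$.

Finally, consider $\mathcal E^2_a$ for heavy $a\notin F$. Take $p=1+\gamma/2$. For large $m$, the definition of $F$ and (5) give $\rho_a\le1/2$ and $e^{pz^2\rho_a/2}\le\Lambda^{1-\gamma/2}$. Lemma 4, Hölder's inequality and Lemma 6 yield
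$$\begin{aligned}P(\mathcal E^2_a,\ a\text{ high})&\le\frac C\mu P(\mathcal E^2_a)^{1-1/p}\,e^{(p-1)z^2\rho_a/2}\int_{-1}^1ze^{-z^2\omega^2(1-\rho_a)/2}\,d\omega\\&\le\frac C\mu\big(P(\mathcal E^2_a)\,\Lambda^{1-\gamma/2}\big)^{1-1/p}.\end{aligned}$$
There are at most $W$ such alternatives, and $\sum_aP(\mathcal E^2_a)\le4W/\Lambda$. By Hölder's inequality, their total contribution is at most
$$C(W/\mu)\,\Lambda^{-(\gamma/2)(1-1/p)}=o(1).$$
This proves (6). ■

**Proposition 3.** *A protocol of cost $B$, with any number of rounds, succeeds with probability at most $\gamma+C(1+B\ln\mu)/\mu$.*

*Proof.* The bound is linear in $B$, so it suffices to treat deterministic protocols. Let $\tau_a$ be the last $t\le r$ with $Q^t_a\le1$. This is a stopping time, since $H_t$ determines $Q_a^{t+1}$.

Apply Lemma 5 with $y=1$ twice: to the events $\{\tau_a<r\}$ with $T=W$, and to the events $\{\tau_a=r,\ \hat a=a\}$ with $T=1$. Together these give $P(\hat a\text{ high})\le C(1+W)/\mu$. Lemma 2(b) completes the proof. ■

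*Proof of the lower bounds in Theorem 1.* A randomized protocol is a mixture of deterministic ones. Since $f$ is convex, Jensen's inequality extends Proposition 2 to randomized protocols. If $\Lambda_r\to\infty$, Lemma 2(c) then gives
$$C_r\ge(1-\gamma)\big(1-\gamma/c-o(1)\big)\mu\kappa_r.$$
As $\gamma$ is arbitrary, this proves (a).

Proposition 3 with $\gamma=(1-\delta)/2$ gives $C_r=\Omega(\mu/\ln\mu)$ for every $r$. If the lower bound in (b) failed, there would be a sequence of admissible parameters with $C_r/(\mu\kappa_r)\to0$. Along a subsequence, $\Lambda_r$ is either bounded or tends to infinity. The first case contradicts the bound just proved, and the second contradicts (a). ■

## 6 The Cost of Certifying Max Regret

Lu and Boutilier ask for more than a good winner: the answers should prove that it is good. Call a protocol *$(\varepsilon,\delta)$-certifying* if its output has max regret at most $\varepsilon$ with probability at least $1-\delta$. We now drop the assumption on $\zeta$, and read $nm/\varepsilon$ as $\infty$ when $\varepsilon=0$.

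**Theorem 2.** *Consider Borda scoring under impartial culture, with $\delta\in(0,1)$ fixed, $n\ge\ln^4m$ and $R=\min\{m,n,nm/\varepsilon\}\to\infty$. Every $(\varepsilon,\delta)$-certifying protocol, with any number of rounds, costs at least $(1-\delta-o(1))\frac m4\ln R$. One round and cost $m\ln R+O(m)$ suffice.*

*Proof.* Call a profile *typical* if $\max_aZ_a\le2\sqrt{\ln m}$. By (1) and (2), this has probability $1-o(1)$. Fix the seed and a transcript whose output $a$ has max regret at most $\varepsilon$. Let $u_{\ell b}$ be the maximum of $v(a)-v(b)$ over rankings $v$ consistent with the answers of voter $\ell$. Consistent profiles form a product set, so $\sum_\ell u_{\ell b}\le\varepsilon$ for every $b$.

A consistent profile is determined by the $nm$ nonnegative integers $u_{\ell b}-(v_\ell(a)-v_\ell(b))$. Their sum is at most $m(\varepsilon+\sigma Z_a)$. For a typical profile this is at most $nmd$, where $d=(\varepsilon+2\sigma\sqrt{\ln m})/n$. So the transcript is consistent with at most
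$$\binom{nm+\lfloor nmd\rfloor}{nm}\le(e(1+d))^{nm}$$
typical profiles, out of $(m!)^n\ge(m/e)^{nm}$ profiles in all. Also,
$$\frac{1+d}m\le\frac1m+\frac\varepsilon{nm}+\sqrt{\frac{\ln m}n}\le3R^{-3/8}.$$
For large $R$, these typical profiles therefore have total probability at most $R^{-nm/3}$.

By Kraft's inequality, at most $R^{nm/4}$ transcripts have length at most $\frac{nm}4\ln R$. The protocol thus certifies with such a transcript with probability $o(1)$. Averaging over the seed proves the lower bound.

For the upper bound we elicit coarse positions, as in [16]. Let $q=\min\{m,\lceil2R\rceil\}$, and split the positions into at most $q$ consecutive tiers of size at most $\lceil m/q\rceil$. Each voter reports the tier of every alternative, and we output a minimax winner. If $q=m$, its max regret is zero.

Otherwise, every score is known to within $nm/q$. If the true winner leads by $g$, its max regret is at most $\max\{0,2nm/q-g\}$. Here $2nm/q\le\max\{m,\varepsilon\}$, while Lemma 1 gives $g\ge\sigma/(z_m\ln\ln m)\ge m$ with probability $1-o(1)$. ■

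For $n\ge m$ and $\varepsilon=0$, certification thus requires a constant fraction of the information in the entire profile. With unlimited rounds, it costs $\Theta(\ln^2m)$ times as much as finding the winner. The gap between max regret and true regret observed in [12] therefore persists when queries are chosen optimally.

## 7 Concluding Remarks

We have determined the asymptotic tradeoff between rounds, information and regret for Borda scoring under impartial culture, for $n\ge\ln^4m$ and fixed $\delta$. For true regret, most of the benefit of interaction comes from the second round, and batched pairwise comparisons are then optimal up to a constant. For max regret, one round of tiered ballots is already optimal up to a constant.

Several questions remain. We have not found the leading constant when $\Lambda_r$ is bounded, and our proofs do not cover very small electorates or $\delta\to0$. The error terms decay slowly, so the protocols would need empirical tuning at moderate $m$. Finally, it would be interesting to trace the tradeoff through the Mallows family as it moves away from the uniform distribution, and to treat rules whose scores are not sums over voters.
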